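# A SHORT PROOF OF THE OPTIMAL ORDER OF MULTIPOINT ITERATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider deterministic iterations without memory for finding a simple zero of a real analytic function. For $n\ge 2$, the highest order that $n$ evaluations of the function or its derivatives can guarantee for all such functions is $2^{n-1}$. Kung and Traub showed that this order is attained and proved upper bounds for two classes of iterations. Colbrook recently proved the general bound, which they had conjectured.

We give a short, self-contained proof of the whole statement. The new step is a recursion of first order differential operators. It produces a polynomial on which the evaluations vanish, together with a bound on its size.

## 1. INTRODUCTION

Suppose that a simple zero of $f$ is to be improved from a starting point $x$, and that we may pay for $n$ values of $f$ or its derivatives. Newton's method buys second order with two values. Repeating it doubles the order at a price of two more. The central result of Kung and Traub [73] is that one more value is enough for each doubling, and that in two broad classes of iterations little or nothing more can be gained.

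Precisely, they construct two families of order $2^{n-1}$ with $n$ evaluations (their Theorems 4.1 and 5.1). They bound the order by $2^{n-1}$ for Hermite interpolatory iterations (Corollary 7.1), and by $2^n$ for iterations using no derivatives (Theorem 7.2). The last proof rests on a theorem of Winograd and Wolfe. We prove the following statement, which contains these four results and their Conjecture 8.1. The terms are defined in Section 2.

**Main Theorem.** *Consider deterministic iterations without memory for simple zeros of real analytic functions, and let $n\ge2$.*

1. *Order $2^{n-1}$ is attained with $n$ evaluations of $f$, and also with $n-1$ evaluations of $f$ and one of $f'$.*
2. *No iteration with $n$ evaluations of $f$ or its derivatives has order greater than $2^{n-1}$.*

The theorem is not new. Woźniakowski [76] obtained the bound for Hermitian information, and Wasilkowski [81] treated further cases. Part 2 in full is due to Colbrook [26]; see also Castro Marín [26a], [26b].

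Our simplification lies mainly in part 2. We keep the outer plan of Colbrook's proof: steer the zero away from a bounded number of exceptional points at each evaluation, and then pass to a single entire function. His estimate for one starting point needs a localization theorem for zeros of Wronskians, an analysis of ranks and of kernel polynomials of least degree, and nested balls of parameters. We replace these by the recursion (4.2) and the correction formula (5.2). For part 1 we keep Kung and Traub's idea of inverse interpolation, and shorten the argument by treating both families at once. Beyond elementary calculus and algebra we use only Cauchy's estimate and Weierstrass's theorem on limits of analytic functions.

Section 2 contains the definitions. Part 1 is proved in Section 3. The recursion is given in Section 4, and part 2 is proved in Section 5.

## 2. DEFINITIONS

Let $D$ be the set of real analytic functions $f$, each defined on an open interval on which $f'$ does not vanish and $f$ has a zero $\alpha=\alpha_f$.

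A *procedure with $n$ evaluations* $\phi$ receives a real number $x$. For $j=1,\dots,n$ it chooses a real point $z_j$ and an integer $d_j\ge0$, and it is given the value $f^{(d_j)}(z_j)$. It then returns a real number
$$z_{n+1}=\phi(f)(x).$$
Each choice, and the result, is a fixed function of $x$ and the values already received. These functions need not be continuous, or even measurable. If they are only partly defined, we extend them arbitrarily. A procedure that stops early is padded with unused evaluations. Thus $\phi(f)(x)$ is always defined when $f$ is entire and real on the real line.

We call $\phi$ an *iteration without memory* if, for each $f\in D$, the map $\phi(f)$ fixes $\alpha$, takes some open interval about $\alpha$ into itself, and has iterates converging to $\alpha$ from all nearby points. Every iteration in the class $\Omega$ of Kung and Traub [73, Section 2] is of this kind.

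The iteration has *order* $p$ if
$$S(\phi,f)=\lim_{x\to\alpha}\frac{\phi(f)(x)-\alpha}{(x-\alpha)^p}$$
exists for every $f\in D$ and is non-zero for some $f$. For the upper bound we use only the consequence that $\phi(f)(x)-\alpha=O(|x-\alpha|^p)$, with a constant that may depend on $f$.

For a polynomial $h$, we write $\|h\|$ for the largest modulus of its coefficients.

## 3. A FAMILY OF ITERATIONS OF ORDER $2^{n-1}$

Fix $n\ge2$ and a real number $\beta$. Write $y_j=f(z_j)$, and set
$$z_1=x,\qquad z_2=x+\beta f(x),\qquad z_{j+1}=Q_j(0),\quad j=2,\dots,n. \tag{3.1}$$
Here $Q_j$ is the polynomial of degree less than $j$ with $Q_j(y_i)=z_i$ for $i\le j$. If $\beta=0$, then $y_1=y_2$ is a double node: we evaluate $f'(x)$ in place of $f(z_2)$ and require $Q_j'(y_1)=1/f'(x)$. If some $y_j$ is zero, all later points are taken equal to $z_j$.

Let $\phi_{n,\beta}(f)(x)=z_{n+1}$. For $\beta\neq0$ this is Kung and Traub's $n$-point iteration $\psi_n$. For $\beta=0$ it is their $(n-1)$-point iteration $\omega_n$.

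**Theorem 3.1.** *For $n\ge2$ and every real $\beta$,*

1. *$\phi_{n,\beta}$ is an iteration without memory, of order $2^{n-1}$;*
2. *it uses $n$ evaluations of $f$ if $\beta\ne0$, and $n-1$ of $f$ and one of $f'$ if $\beta=0$.*

**Proof.** Part 2 is read off from (3.1). Let $f\in D$, let $F$ be its inverse, and put
$$a=f'(\alpha),\qquad c_j=(-1)^{j-1}F^{(j)}(0)/j!,\qquad \pi_j=y_1\cdots y_j .$$
All limits are taken as $x\to\alpha$.

Suppose that $y_1,\dots,y_j$ tend to zero and that, whenever $\pi_j\neq0$, they are distinct apart from the prescribed double node. This holds for $j=2$ because $f$ is one-to-one. If $\pi_j\ne0$, choose $c$ so that
$$F(y)-Q_j(y)-c\,(y-y_1)\cdots(y-y_j)$$
vanishes at $y=0$. This function then has $j+1$ zeros, counted with multiplicity. By Rolle's theorem $c=F^{(j)}(\eta)/j!$, where $\eta\to0$. Setting $y=0$ gives
$$z_{j+1}-\alpha=(c_j+o(1))\,\pi_j . \tag{3.2}$$
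If $\pi_j=0$, both sides of (3.2) vanish. Hence $y_{j+1}=(ac_j+o(1))\pi_j$. When $\pi_j\ne0$ and $x$ is near $\alpha$, this is smaller in modulus than every earlier node. So the supposition passes to $j+1$, and
$$\pi_{j+1}=(ac_j+o(1))\,\pi_j^2 .$$
Since $\pi_2=\big(a^2(1+\beta a)+o(1)\big)(x-\alpha)^2$, repeated squaring and (3.2) yield
$$\lim_{x\to\alpha}\frac{z_{n+1}-\alpha}{(x-\alpha)^{2^{n-1}}}
=c_n\,\big[a^2(1+\beta a)\big]^{2^{n-2}}\prod_{j=2}^{n-1}(ac_j)^{2^{n-1-j}} . \tag{3.3}$$
The limit is non-zero for $f(x)=a\log(1+x)$ with $a(1+\beta a)\ne0$, since then $F(y)=e^{y/a}-1$. Finally, $|z_{n+1}-\alpha|\le|x-\alpha|/2$ near $\alpha$, so $\phi_{n,\beta}$ is an iteration. QED

Equation (3.2) is the classical error formula for inverse interpolation (Traub [64, Chapter 4]). Formula (3.3) also gives Kung and Traub's relation $S(\psi_n,f)=[1+\beta f'(\alpha)]^{2^{n-2}}S(\omega_n,f)$.

## 4. POLYNOMIALS WHICH THE EVALUATIONS DO NOT DETECT

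To move the zero of $f$ to a point $s$ without changing the first $j$ evaluations, we need a polynomial on which those evaluations vanish and which equals $1$ at $s$. If only function values are used, one such polynomial is
$$h(t)=\prod_{i=1}^{j}\frac{t-z_i}{s-z_i}. \tag{4.1}$$
For $|s|\le1$, each evaluation contributes a factor $O(1/r_i)$ to $\|h\|$, provided that $|s-z_i|\ge r_i$ and $r_i\le1$. The next lemma shows that every linear functional behaves in this way, with a bounded number of points in place of $z_i$.

**Lemma 4.1.** *For each $n$ there are constants $N$ and $C$ with the following property. To every list $L_1,\dots,L_i$ $(i\le n)$ of real linear functionals on the polynomials of degree at most $n$, one can attach a set $Z_i=Z(L_1,\dots,L_i)$ of at most $N$ complex numbers, so that the following holds. If $0\le j\le n$, $-1\le s\le1$, $1\ge r_1\ge\dots\ge r_j>0$, and*
$$\operatorname{dist}(s,Z_i)\ge r_i,\qquad i=1,\dots,j,$$
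*then some real polynomial $h$ of degree at most $j$ satisfies*
$$L_1h=\dots=L_jh=0,\qquad h(s)=1,\qquad \|h\|\le \frac{C}{r_1\cdots r_j}.$$

**Proof.** Fix $j$. We work with polynomials in $t$ whose coefficients are real rational functions of a second variable $\sigma$. A prime denotes $d/d\sigma$. The $L_i$ act on $t$, so they commute with $d/d\sigma$ and with multiplication by functions of $\sigma$. Put $K_0=(\sigma-t)^j/j!$ and, for $i=1,\dots,j$,
$$P_i=L_iK_{i-1},\qquad u_i=P_i'/P_i,\qquad K_i=K_{i-1}'-u_iK_{i-1}, \tag{4.2}$$
with $u_i=0$ if $P_i\equiv0$. We shall take $h$ to be $K_j$ at $\sigma=s$.

*The functionals vanish.* We have $L_iK_i=P_i'-u_iP_i=0$. Also, $L_kK_{i-1}=0$ implies $L_kK_i=0$. Hence $L_kK_j=0$ for all $k\le j$.

*The value is one.* By (4.2), $K_j$ is $K_0^{(j)}=1$ plus a combination of $K_0,\dots,K_0^{(j-1)}$ with coefficients rational in $\sigma$. These lower derivatives vanish at $t=\sigma$. Hence $K_j=1$ at $t=\sigma$.

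*The sets $Z_i$.* Suppose $K_{i-1}=A(t,\sigma)/B(\sigma)$, where $A$ and $B$ are polynomials of degree at most $e$ in $\sigma$. Let $E=L_iA$, or $E=B$ if $L_iA\equiv0$. Then
$$u_i=\frac{E'}{E}-\frac{B'}{B},\qquad K_i=\frac{A'E-AE'}{BE}.$$
So the degree bound at most doubles at each step, and $u_i$ is a sum of at most $n2^n$ terms $\pm1/(\sigma-\zeta)$. Let $Z_i$ consist of all the points $\zeta$ that arise in $u_i$ for $j=i,\dots,n$. This set depends only on $L_1,\dots,L_i$ and has at most $N=n^22^n$ points.

*The size.* Put $r_0=1$, and let $\Delta_i$ be the complex disc $|\sigma-s|\le2^{-i}r_i$. On $\Delta_0$, $\|K_0\|$ is bounded in terms of $n$. Suppose that $K_{i-1}$ has no pole in $\Delta_{i-1}$ and that $\|K_{i-1}\|\le M$ there. The radius of $\Delta_i$ is at most half that of $\Delta_{i-1}$, so Cauchy's estimate gives $\|K_{i-1}'\|\le2^iM/r_i$ on $\Delta_i$. Also $|u_i|\le2N/r_i$ on $\Delta_i$, since this disc is at distance at least $r_i/2$ from $Z_i$. Thus $K_i$ has no pole in $\Delta_i$, and there
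$$\|K_i\|\le(2^i+2N)\,M/r_i .$$
After $j$ steps, $K_j$ is regular at $\sigma=s$ and satisfies the stated bound. QED

**Example 4.1.** Take $j=3$ and the functionals $h(0)$, $h'(0)$, $h'(z)$, with $z\neq0$. Then (4.2) gives
$$K_1=\frac{t(\sigma-t)^2}{2\sigma},\qquad K_2=\frac{t^2(\sigma-t)}{\sigma^2},\qquad K_3=\frac{t^2(2t-3z)}{\sigma^2(2\sigma-3z)} .$$
The third evaluation creates the exceptional point $3z/2$. This matches the fourth order iteration of Jarratt [69], which evaluates $f'$ two thirds of the way to the estimated zero.

The operators in (4.2) are those of the classical factorization of a linear differential operator with given solutions, also familiar as Darboux transformations (Pólya [22], Crum [55]). When the polynomials $L_iK_0$ are independent, the $P_i$ are quotients of their successive Wronskians. So Wronskians remain in the background, but we need none of their properties.

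## 5. THE OPTIMAL ORDER OF MULTIPOINT ITERATIONS

In this section $\phi$ is any procedure with $n\ge1$ evaluations. All entire functions are real on the real line. We first make the error large at one starting point.

**Lemma 5.1.** *Let $f$ and $w$ be entire, and let $x\in(-1,1)$ satisfy $f(x)=0$ and $w(x)\neq0$. Let $q>2^{n-1}$ and $\delta>0$. Then there are a real polynomial $H$ of degree at most $n$ with $\|H\|<\delta$, and a point $s\in(x,x+\delta)$, such that $g=f+wH$ satisfies*
$$g(s)=0,\qquad |\phi(g)(x)-s|>(s-x)^q ,$$
*and $s$ is not one of the evaluation points used in computing $\phi(g)(x)$.*

**Proof.** Choose $\lambda>1$ with $\lambda2^{n-1}<q$. For small $\varepsilon>0$ put
$$r_1=\varepsilon,\qquad r_2=\varepsilon^\lambda,\qquad r_{j+1}=r_j^2\quad(j\ge2).$$
As $\varepsilon\to0$,
$$r_{j+1}=o(r_j),\qquad \frac{r_j}{r_1\cdots r_{j-1}}=o(1), \tag{5.1}$$
because the last quotient is $\varepsilon$ for $j=1$ and $\varepsilon^{\lambda-1}$ for $j\ge2$. All implied constants below depend only on $n$, $f$, $w$, $x$.

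Starting from $g_0=f$ and $s_0=x$, we construct $g_j=f+wH_j$ and $s_j$ for $j=1,\dots,n+1$, with $g_j(s_j)=0$ and $\|H_j\|=o(1)$.

At step $j$, run $\phi$ on $g_{j-1}$ from $x$. If $j\le n$, let $(z_j,d_j)$ be its $j$-th choice, and put
$$L_jh=(wh)^{(d_j)}(z_j),\qquad Y_j=Z(L_1,\dots,L_j)\cup\{z_j\}.$$
If $j=n+1$, let $z_{n+1}$ be its result and put $Y_{n+1}=\{z_{n+1}\}$.

The $N+2$ open discs of radius $2r_j$ centered at $s_{j-1}+4kr_j$, $k=1,\dots,N+2$, are disjoint. One of them therefore misses $Y_j$. Let $s_j$ be its center. For $i<j$ we have $s_j-s_i=O(r_{i+1})=o(r_i)$. So for small $\varepsilon$ we have $|s_j|\le1$ and
$$\operatorname{dist}(s_j,Y_i)\ge r_i,\qquad i=1,\dots,j .$$
Let $h$ be the polynomial of Lemma 4.1 for $L_1,\dots,L_{j-1}$ and the point $s_j$. Define
$$g_j=g_{j-1}-\frac{g_{j-1}(s_j)}{w(s_j)}\,w\,h . \tag{5.2}$$
Then $g_j(s_j)=0$. Since $g_{j-1}(s_{j-1})=0$ and $g_{j-1}'=O(1)$ on $[-1,1]$, we have $g_{j-1}(s_j)=O(r_j)$. Also $1/w(s_j)=O(1)$. Hence, by (5.1),
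$$\|H_j-H_{j-1}\|=O\!\left(\frac{r_j}{r_1\cdots r_{j-1}}\right)=o(1).$$
The correction (5.2) leaves the first $j-1$ values unchanged. Thus $\phi$ makes the same first $j$ choices on $g_j$ as on $g_{j-1}$, its result being counted as choice $n+1$.

Take $g=g_{n+1}$ and $s=s_{n+1}$. On $g$ the procedure evaluates at $z_1,\dots,z_n$, all different from $s$, and it returns $z_{n+1}$. Moreover,
$$0<s-x=O(\varepsilon),\qquad |z_{n+1}-s|\ge r_{n+1}=\varepsilon^{\lambda2^{n-1}} .$$
All the assertions follow for small $\varepsilon$. QED

The error constant may depend on the function, so one function must serve for infinitely many starting points. We apply the lemma repeatedly, using $w$ to protect the evaluations already made. This device goes back to Brent, Winograd and Wolfe [73]. Its present form, with a Gaussian factor, is Colbrook's, as is the following statement (Colbrook [26, Theorem 1.1 and Remark 4.1]).

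**Theorem 5.1.** *Let $\phi$ be a procedure with $n\ge1$ evaluations. There are an entire function $f$ with $3/4\le f'\le5/4$ on the real line, and points $x_m$ increasing strictly to its real zero $\alpha$, such that for every $p>2^{n-1}$,*
$$\frac{|\phi(f)(x_m)-\alpha|}{|x_m-\alpha|^p}\to\infty .$$

**Proof.** Put $q_m=2^{n-1}+1/(m+1)$. Start with
$$f_0(t)=t,\qquad w_0(t)=e^{-t^2},\qquad x_0=0,\qquad b_0=1 .$$
Suppose that $f_m(x_m)=0$, $w_m(x_m)\ne0$ and $0\le x_m<b_m\le1$, and that $w_m$ is $e^{-t^2}$ times a polynomial. Apply Lemma 5.1 to $f_m,w_m,x_m,q_m$, and call the resulting function and point $f_{m+1}$ and $x_{m+1}$. Take $\delta$ so small that $x_{m+1}<b_m$, $w_m(x_{m+1})\neq0$, and
$$|f_{m+1}-f_m|\le2^{-m}\ \text{ on the disc } |t|\le m,\qquad |f_{m+1}'-f_m'|\le2^{-m-3}\ \text{ on the real line}.$$
With $(z_i,d_i)$ the choices made in computing $\phi(f_{m+1})(x_m)$, put
$$w_{m+1}(t)=w_m(t)\prod_{i=1}^n(t-z_i)^{d_i+1}.$$
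Then $w_{m+1}(x_{m+1})\ne0$. Finally, by continuity in $\xi$, choose $b_{m+1}\in(x_{m+1},b_m)$ so that
$$|\phi(f_{m+1})(x_m)-\xi|>(\xi-x_m)^{q_m}\qquad\text{for all }\xi\in[x_{m+1},b_{m+1}]. \tag{5.3}$$

The $f_m$ converge locally uniformly, with all derivatives, to an entire function $f$ with $|f'-1|\le1/4$ on the real line. The $x_m$ increase to a point $\alpha$ lying in every interval $[x_m,b_m]$, and $f(\alpha)=\lim f_m(x_m)=0$.

Every correction made after $f_{m+1}$ is a polynomial multiple of $w_{m+1}$. So $f$ and $f_{m+1}$ supply the same $n$ values when $\phi$ starts at $x_m$, and $\phi(f)(x_m)=\phi(f_{m+1})(x_m)$. By (5.3) with $\xi=\alpha$, the quotient in the theorem exceeds $(\alpha-x_m)^{q_m-p}$, which tends to infinity. QED

The function $f$ of Theorem 5.1 belongs to $D$. Together with Theorem 3.1 this proves the Main Theorem, and in particular:

**Corollary 5.1.** *For $n\ge2$, the iterations $\psi_n$ and $\omega_n$ have the optimal order $2^{n-1}$ among all deterministic iterations without memory on $D$ that use $n$ evaluations.*

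**Remark 5.1.** The two classes bounded by Kung and Traub do not require Lemma 4.1. In both, a value $f^{(d)}(z)$ is used only together with $f(z),\dots,f^{(d-1)}(z)$, which may be taken first. Then $z$ occurs at least $d+1$ times in the product (4.1), so that product serves in Lemma 5.1, with $Z_i=\{z_i\}$. Their bounds, with $2^n$ improved to $2^{n-1}$, thus follow from this section alone.

**Remark 5.2.** Their Theorem 7.1 also identifies the optimal Hermite schemes. It maximizes $(e_0+1)\prod_{j\ge1}(e_j+2)$ over integers $e_j\ge0$ with $\sum_{j\ge0}(e_j+1)=n$. Now $e+1\le2^e$, with equality only for $e\le1$, and $e+2\le2^{e+1}$, with equality only for $e=0$. So the maximum is $2^{n-1}$, reached exactly when $e_0\le1$ and all other $e_j$ vanish. These are the cases $\beta\ne0$ and $\beta=0$ of (3.1).

We have not treated Traub's separate theorem on one-point iterations (Kung and Traub [73, Section 6]), or Colbrook's extensions to grouped and complex evaluations.
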